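\documentclass[journal,12pt,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{standing}[theorem]{Standing Assumption}

\begin{document}

\title{The gain bound for learning-enabled dynamical systems as a monotonicity property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fabiani recently showed that a matrix inequality bounds the effect of replacing one training sample on the terminal state of a learning-enabled dynamical system. We prove this theorem, with the same hypotheses and constant, by observing that the bound compares the two ends of one nonincreasing sequence. The proof consists of a definition and a sign check, and leaves no recursive inequality to solve. The simplification is modest: the original proof is already short, and ours streamlines the classical dissipativity argument without replacing its mechanism. An explicit certificate for gradient descent then shows that the constant is optimal and that the quadratic constraint is needed at every time step.
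\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{A}{learning} algorithm is \emph{uniformly stable} when exchanging one training sample has little effect on the loss of its output, a property that yields generalization bounds \cite{bousquet}. If the output is the state of a dynamical system after $T$ steps, establishing stability amounts to bounding the distance between two trajectories driven by almost identical data.

For a linear system in feedback with a data-dependent operator, Fabiani \cite{fabiani} bounds this distance by treating the exchanged sample as a disturbance and describing the operator through an incremental quadratic constraint (IQC). The main theorem of that work, \cite[Th.~3.3]{fabiani}, turns a matrix inequality (MI) into a gain bound from the disturbance to the terminal state. Its proof follows the energy stored in the difference of the two states. Since the disturbance can increase this energy, one obtains a forced recursive inequality, which must then be solved.

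We count instead the energy already stored \emph{together with the energy still to be injected}, discounting both to time $T$. The disturbance can then only move energy from the second account to the first, and the total never increases. Its initial and final values give the two sides of the theorem.

\subsection{Related work}
Storage functions, and the monotonicity of storage minus accumulated supply, go back to Willems \cite{willems}. Our sequence is a discounted version of that quantity, shifted by a constant. Presenting an estimate through a time-dependent monotone potential is also common in optimization \cite{bansal}. We claim neither idea as new.

In \cite[Th.~4]{lessard}, Lessard, Recht and Packard obtained convergence rates for undisturbed algorithms by evaluating an MI along a trajectory and summing with weights $\rho^{-2k}$; see also \cite{hu}. We use the same evaluation step. An incremental counterpart, which certifies contraction, is given in \cite[Lemma~3]{gokhale}.

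Besides \cite{fabiani}, the closest work is that of Schwenkel, K\"ohler, M\"uller and Allg\"ower \cite{schwenkel}. For $0<\rho<1$, the MI considered here is a special case of their inequality (9). Up to normalization, the gain estimate appears within the proof of their Theorem~7, where it follows from a weighted sum and a telescoping identity. These two proofs are the simplest we know of, and we compare with both.

System-theoretic approaches to algorithmic stability were also developed in \cite{kozachkov}, through Riemannian contraction, and in \cite{li}, through Lyapunov functions and IQCs for accelerated methods. We do not rely on them.

\subsection{Summary of contributions and paper organization}
This note offers the following:
\begin{itemize}
\item[i)] A proof of \cite[Th.~3.3]{fabiani} at full strength that invokes no auxiliary result, and from which both stability corollaries of that theorem follow at once;
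\item[ii)] A closed-form optimal solution of the MI for gradient descent (GD), which also shows that the theorem is sharp.
\end{itemize}
We fix the setting in \S\ref{sec:problem}, give the proof and compare it with the earlier ones in \S\ref{sec:main}, and treat GD in \S\ref{sec:gd}. The proof of the main theorem does not depend on \S\ref{sec:gd}.

\section{Problem formulation and preliminaries}\label{sec:problem}
Following \cite{fabiani}, let $\mc S_N=\{\xi^{(i)}\}_{i=1}^N\in\Xi^N$ be a dataset, let $\hat\Phi:\R^p\times\Xi^N\to\R^m$, and consider
\begin{equation}\label{eq:dynamics}
\left\{
\begin{aligned}
x_{k+1}&=Ax_k+B\hat\Phi(y_k,\mc S_N),\\
y_k&=Cx_k+D\hat\Phi(y_k,\mc S_N),
\end{aligned}
\right.
\end{equation}
with real matrices of compatible sizes and a fixed $x_0\in\R^n$. Norms are Euclidean, $\col(\cdot)$ stacks vectors, empty sums vanish, and $0^0=1$.

\begin{standing}\label{ass:wellposed}
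The second equation in \eqref{eq:dynamics} determines exactly one output for each state and each dataset.\hfill$\square$
\end{standing}

The algorithm associated with \eqref{eq:dynamics} runs for $T$ steps and returns the hypothesis $H_N=Rx_T$, for a given matrix $R$. We write $\mc S_N^j$ for a dataset obtained by exchanging $\xi^{(j)}$ for some $\xi'\in\Xi$. The corresponding trajectory from $x_0$ is $(x_k',y_k')$, and its hypothesis is $H_{N^j}=Rx_T'$. Hypotheses are assessed through a loss $\ell(H,\xi)$.

\begin{definition}[Uniform stability \cite{bousquet}]
The algorithm has uniform stability $\eta$ if $|\ell(H_N,\xi)-\ell(H_{N^j},\xi)|\le\eta$ for all pairs $\mc S_N$, $\mc S_N^j$ and all $\xi\in\Xi$.\hfill$\square$
\end{definition}

\section{Monotonicity-based certification of algorithmic stability}\label{sec:main}

\subsection{Sensitivity dynamics and the gain bound}
Put $\Delta x_k\eqdef x_k-x_k'$, $\Delta y_k\eqdef y_k-y_k'$, and
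\[
\nu_k\eqdef\hat\Phi(y_k,\mc S_N)-\hat\Phi(y_k',\mc S_N),\qquad
w_k\eqdef\hat\Phi(y_k',\mc S_N)-\hat\Phi(y_k',\mc S_N^j).
\]
Subtracting the two copies of \eqref{eq:dynamics} gives the sensitivity system of \cite{fabiani}:
\begin{equation}\label{eq:sens}
\left\{
\begin{aligned}
\Delta x_{k+1}&=A\Delta x_k+B(\nu_k+w_k),\qquad \Delta x_0=0,\\
\Delta y_k&=C\Delta x_k+D(\nu_k+w_k).
\end{aligned}
\right.
\end{equation}

\begin{standing}\label{ass:data}
There are a symmetric matrix $\Pi$ and constants $\zeta_N,\kappa\ge0$ such that, for all pairs $\mc S_N$, $\mc S_N^j$ and all $k\ge0$:
\begin{enumerate}
\item[\textnormal{(i)}] the increments obey the IQC
\begin{equation}\label{eq:iqc}
\pi_k\eqdef\begin{bmatrix}\Delta y_k\\ \nu_k\end{bmatrix}^{\!\top}\Pi\begin{bmatrix}\Delta y_k\\ \nu_k\end{bmatrix}\le0;
\end{equation}
\item[\textnormal{(ii)}] $\|w_k\|\le\zeta_N$, and $\ell(\cdot,\xi)$ is $\kappa$-Lipschitz for each $\xi\in\Xi$.\hfill$\square$
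\end{enumerate}
\end{standing}

The theorem concerns arbitrary sequences satisfying \eqref{eq:sens} and \eqref{eq:iqc}. The other assumptions serve only to translate it into a statement about the algorithm.

\begin{theorem}[{\cite[Th.~3.3]{fabiani}}]\label{thm:main}
Consider sequences $(\Delta x_k,\Delta y_k,\nu_k,w_k)$ obeying \eqref{eq:sens} and \eqref{eq:iqc}, and set
\[
\mathscr A\eqdef\begin{bmatrix}A&B&B\end{bmatrix},\qquad
\mathscr E\eqdef\begin{bmatrix}C&D&D\\0&I&0\end{bmatrix}.
\]
If $P\succ0$ and $\rho,\gamma_1,\gamma_2\ge0$ satisfy
\begin{equation}\label{eq:mi}
\mathscr M\eqdef\mathscr A^\top P\mathscr A-\diag(\rho^2P,0,\gamma_2I)-\gamma_1\mathscr E^\top\Pi\mathscr E\preccurlyeq0,
\end{equation}
then, for all $T\ge1$,
\begin{equation}\label{eq:bound}
\|\Delta x_T\|\le\sqrt{\frac{\gamma_2}{\lambda_{\min}(P)}}
\left(\sum_{k=0}^{T-1}\rho^{2(T-k-1)}\|w_k\|^2\right)^{1/2}.
\end{equation}
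\hfill$\square$
\end{theorem}

\begin{proof}
For $0\le k\le T$, let
\[
E_k\eqdef\rho^{2(T-k)}\Delta x_k^\top P\Delta x_k+\gamma_2\sum_{i=k}^{T-1}\rho^{2(T-i-1)}\|w_i\|^2.
\]
By \eqref{eq:sens}, $\mathscr A$ and $\mathscr E$ send $s_k\eqdef\col(\Delta x_k,\nu_k,w_k)$ to $\Delta x_{k+1}$ and $\col(\Delta y_k,\nu_k)$, so for $k<T$
\begin{equation}\label{eq:step}
\begin{aligned}
E_{k+1}-E_k
&=\rho^{2(T-k-1)}\big(\Delta x_{k+1}^\top P\Delta x_{k+1}-\rho^2\Delta x_k^\top P\Delta x_k-\gamma_2\|w_k\|^2\big)\\
&=\rho^{2(T-k-1)}\big(s_k^\top\mathscr Ms_k+\gamma_1\pi_k\big)\le0.
\end{aligned}
\end{equation}
Hence $\lambda_{\min}(P)\|\Delta x_T\|^2\le E_T\le E_0$, which is \eqref{eq:bound} because $\Delta x_0=0$.
\end{proof}

\begin{remark}
The inequality $E_T\le E_0$ uses neither the sign of $P$ nor the value of $\Delta x_0$. Different initial states just contribute the term $\rho^{2T}\Delta x_0^\top P\Delta x_0$, which is already part of $E_0$. For $\rho>0$, \eqref{eq:step} also shows that $E_T=E_0$ exactly when $\mathscr Ms_k=0$ and $\gamma_1\pi_k=0$ for all $k<T$.\hfill$\square$
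\end{remark}

The same comparison of endpoints gives uniform stability:

\begin{corollary}\label{cor:stability}
Let $(P,\rho,\gamma_1,\gamma_2)$ be as in Theorem~\ref{thm:main}, with $P\succcurlyeq\lambda R^\top R$ for some $\lambda>0$. Then the algorithm has uniform stability
\[
\eta=\kappa\zeta_N\left(\frac{\gamma_2}{\lambda}\sum_{k=0}^{T-1}\rho^{2k}\right)^{1/2},
\]
which is at most $\kappa\zeta_N\sqrt{\gamma_2/(\lambda(1-\rho^2))}$ when $\rho<1$.\hfill$\square$
\end{corollary}

\begin{proof}
The two losses differ by at most $\kappa\|R\Delta x_T\|$, and
\[
\lambda\|R\Delta x_T\|^2\le E_T\le E_0\le\gamma_2\zeta_N^2\sum_{k=0}^{T-1}\rho^{2k}.\qedhere
\]
\end{proof}

Choosing $R=I$ and $\lambda=\lambda_{\min}(P)$ gives \cite[Cor.~3.5]{fabiani}, while $\lambda=1$ gives \cite[Cor.~3.6]{fabiani}.

\subsection{Comparison with the earlier proofs}
The proof in \cite{fabiani} has five stages. It checks well-posedness, derives a dissipation inequality for $V_k\eqdef\Delta x_k^\top P\Delta x_k$, discards the IQC term, solves the recursion $V_{k+1}\le\rho^2V_k+\gamma_2\|w_k\|^2$, and bounds $V_T$ from below. The first stage is unnecessary, since the trajectory is given. The second and third become the sign check \eqref{eq:step}. The fourth becomes the comparison of the ends of a monotone sequence, and the fifth is unchanged.

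The proof in \cite{schwenkel}, designed for a wider class of constraints, forms a weighted sum of one-step inequalities and reduces it with a separate telescoping identity. Here no sum is rearranged: the only sum is the one in the statement, and it loses one term per step. As no negative power of $\rho$ occurs, all $\rho\ge0$ are covered together.

The saving goes no further than this. All three proofs evaluate the MI at $s_k$, and adding up \eqref{eq:step} recovers the weighted sum of \cite{schwenkel}. Ours is thus a more economical form of the dissipativity argument, and we have not found a simpler proof that is independent of it.

\section{Application to gradient descent}\label{sec:gd}
We finally check that nothing has been lost in the constant, and that no time step in the proof can be skipped. Let each $f(\cdot,\xi)$ be $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. GD on the empirical risk, with step size $\alpha$, is the system \eqref{eq:dynamics} with
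\[
(A,B,C,D)=(I,-\alpha I,I,0),\qquad
\hat\Phi(y,\mc S_N)=\frac1N\sum_{i=1}^N\nabla f(y,\xi^{(i)}).
\]
For any $\mu$-strongly convex, $L$-smooth function, an increment $\Delta y$ of the argument and the corresponding increment $\nu$ of the gradient satisfy $(\nu-\mu\Delta y)^\top(\nu-L\Delta y)\le0$ \cite[Th.~2.1.12]{nesterov}. Let $\Pi$ be the matrix of this quadratic form. As in \cite{fabiani}, let $G^\star$ be the infimum of
\[
G\eqdef\sqrt{\frac{\gamma_2}{\lambda_{\min}(P)(1-\rho^2)}}
\]
over all tuples admitted by Theorem~\ref{thm:main} with $\rho<1$.

\begin{proposition}\label{prop:gd}
Let $0<\alpha\le2/(L+\mu)$ and $q\eqdef1-\alpha\mu\in(0,1)$. Then \eqref{eq:mi} holds with
\begin{equation}\label{eq:cert}
P=I,\qquad\rho^2=q,\qquad\gamma_1=\frac{2\alpha}{L-\mu},\qquad\gamma_2=\frac{\alpha}{\mu},
\end{equation}
and $G^\star=1/\mu$. Moreover, for each fixed $T\ge1$, Theorem~\ref{thm:main} becomes false if either
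\begin{enumerate}
\item[\textnormal{(i)}] the right-hand side of \eqref{eq:bound} is multiplied by a constant $c<1$, or
\item[\textnormal{(ii)}] the constraint \eqref{eq:iqc} is waived at a single time $t\in\{0,\ldots,T-1\}$.\hfill$\square$
\end{enumerate}
\end{proposition}

\begin{proof}
Given $s=\col(x,\nu,w)$, put $v\eqdef\nu-\mu x$ and $a\eqdef x-\alpha\nu=qx-\alpha v$. Expanding the squares verifies
\begin{align*}
\|a-\alpha w\|^2-\frac{\|a\|^2}{q}-\gamma_2\|w\|^2
&=-\frac{\alpha}{\mu q}\|\mu a+qw\|^2,\\
\frac{\|a\|^2}{q}-q\|x\|^2-\gamma_1v^\top\big(v-(L-\mu)x\big)
&=-\frac{\alpha\big(2-\alpha(L+\mu)\big)}{q(L-\mu)}\|v\|^2.
\end{align*}
The left-hand sides add up to $s^\top\mathscr Ms$ and the right-hand sides are nonpositive. Thus \eqref{eq:cert} solves \eqref{eq:mi}, with $G=1/\mu$.

Next take $\nu_k=\mu\Delta x_k$, so that $\pi_k=0$, and let $w_k=w$ be a constant unit vector. Then $\Delta x_{k+1}=q\Delta x_k-\alpha w$, and hence $\|\Delta x_T\|=(1-q^T)/\mu$. By Theorem~\ref{thm:main}, this is at most $G$ for every admissible tuple with $\rho<1$. Letting $T\to\infty$ gives $G^\star=1/\mu$.

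For this trajectory and the tuple \eqref{eq:cert}, the right-hand side of \eqref{eq:bound} equals $\sqrt{1-q^T}/\mu$, so the ratio of the two sides is $\sqrt{1-q^T}$. With $\alpha=2/(L+\mu)$ and $L\downarrow\mu$ we have $q\to0$. The ratio then tends to one, proving (i).

For (ii), take $w_k=0$ for all $k$, $\nu_k=\mu\Delta x_k$ for $k\ne t$, and any $\nu_t\ne0$. The right-hand side of \eqref{eq:bound} vanishes, whereas $\Delta x_T=-\alpha q^{T-t-1}\nu_t\ne0$.
\end{proof}

If $\|\nabla f(x,\xi)-\nabla f(x,\xi')\|\le2b$ for all $x$, $\xi$, $\xi'$, one may take $\zeta_N=2b/N$. Corollary~\ref{cor:stability} with $R=I$ and \eqref{eq:cert} then gives $\eta\le2\kappa b/(\mu N)$. This is the familiar strongly convex estimate of \cite{hardt}, for which \cite[Cor.~4.1]{fabiani} uses a separate contraction argument.

\section{Conclusion}
The gain bound of \cite{fabiani} says that the discounted total of stored and pending energy is no larger at time $T$ than at time zero. In this form, the theorem and its two stability corollaries rest on a single sign check. The mechanism remains that of classical dissipativity. The GD example shows that the resulting constant is optimal, and that any proof must use the IQC at each of the $T$ steps.

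\end{document}
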